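# A SHORT PROOF OF BARVINOK'S RANK BOUND FOR POSITIVE SEMIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok proved that, for $r\ge 1$ and $n\ge r+2$, every non-empty bounded section of the cone of real positive semidefinite $n\times n$ matrices by an affine subspace of codimension at most $\binom{r+2}{2}$ contains a matrix of rank at most $r$. We prove this theorem using only linear algebra, continuity of eigenvalues, and the compactness and connectedness of spheres. We then recover Barvinok's application to graphs of distances and a theorem of Friedland and Loewy.

*Key words and phrases.* Positive semidefinite matrices, low rank, spectrahedra, multiple eigenvalues, Distance Geometry.

## 1. Introduction

Write $Sym_n$ for the $\binom{n+1}{2}$-dimensional space of real symmetric $n\times n$ matrices and $\mathcal K_n$ for the cone of its positive semidefinite elements. The standard rank bound for affine sections of $\mathcal K_n$ is the following; see [Barvinok 1995] and [Pataki 1998].

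**(1.1) Theorem.** *Let $r\ge 0$ be an integer. If an affine subspace $\mathcal A\subset Sym_n$ of codimension less than $\binom{r+2}{2}$ meets $\mathcal K_n$, then some matrix in $\mathcal K_n\cap\mathcal A$ has rank at most $r$.*

The main theorem of [Barvinok 2001] allows one more constraint, provided that the section is bounded and $1\le r\le n-2$.

**(1.2) Theorem.** *Let $r\ge 1$ and $n\ge r+2$ be integers, and let $\mathcal A\subset Sym_n$ be an affine subspace of codimension at most $\binom{r+2}{2}$. If $\mathcal K_n\cap\mathcal A$ is non-empty and bounded, then some matrix in $\mathcal K_n\cap\mathcal A$ has rank at most $r$.*

Barvinok's proof uses Theorem 1.1, the facial structure of $\mathcal K_n$ and a separation argument to show that a counterexample would embed the sphere $\mathbb S^{r+1}$ in the projective space $\mathbb{RP}^{r+1}$. Such an embedding is excluded by Invariance of Domain, because the two manifolds are not homeomorphic.

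He also notes that Theorem 1.2 is equivalent to earlier results of Bohnenblust, of [Friedland and Loewy 1976] and of [Au-Yeung and Poon 1979]. Later, [Ai, Huang and Zhang 2008] gave a polynomial-time procedure that finds the low-rank matrix approximately.

This note gives a short elementary proof of Theorem 1.2. It occupies Section 3, which can be read on its own and does not use Theorem 1.1. Section 2 recalls the geometric application, and Section 4 compares the argument with the closest earlier ones.

**The idea.** In a space of symmetric $m\times m$ matrices of dimension greater than $m$, every unit vector is annihilated by some non-zero matrix. Sort the unit vectors by whether zero is an extreme or an intermediate eigenvalue of such a matrix. This covers the sphere by two closed sets. If $m\ge3$ and the space contains a non-zero positive semidefinite matrix, both sets are non-empty, so they meet. A common point is annihilated by two matrices, one of each kind, and a combination of them is non-zero, positive semidefinite and of rank at most $m-2$.

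## 2. An Application to Distance Geometry

Let $G$ be a finite simple graph with a length $\rho_{ij}\ge 0$ on each edge $\{i,j\}$. A *realization* of $G$ in $\mathbb R^d$ assigns points $p_i\in\mathbb R^d$ to the vertices so that $\|p_i-p_j\|=\rho_{ij}$ for every edge. The following consequence of Theorem 1.2 is due to [Barvinok 2001], as is the use of Gram matrices to derive it.

**(2.1) Theorem.** *Let $r\ge1$. Suppose that $G$ has at most $\binom{r+2}{2}$ edges and that no component of $G$ is a complete graph on $r+2$ vertices. If $G$ has a realization in some $\mathbb R^d$, then it has one in $\mathbb R^r$.*

*Proof.* Components can be realized separately, so let $G$ be connected, with vertices $0,1,\dots,n$, and consider realizations with $p_0=0$. If $n\le r$, the points already span a space of dimension at most $r$. If $n=r+1$, then $G$ is not complete and so has fewer than $\binom{r+2}{2}$ edges. In that case we attach a new vertex by one edge of length $0$, which preserves the hypotheses.

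We may therefore assume that $n\ge r+2$. The Gram matrices of $p_1,\dots,p_n$, over all realizations in all dimensions, form a non-empty set $\mathcal K_n\cap\mathcal A$, where $\mathcal A$ is given by one affine equation per edge. Since $G$ is connected, each $\|p_i\|$ is at most the total edge length, so this set is bounded. By Theorem 1.2 it contains a matrix of rank at most $r$, which is the Gram matrix of a realization in $\mathbb R^r$. □

## 3. Proof

For $Y\in Sym_m$, let $\lambda_1(Y)\le\dots\le\lambda_m(Y)$ be the eigenvalues of $Y$. They depend continuously on $Y$, and $\lambda_i(-Y)=-\lambda_{m+1-i}(Y)$. Let $\mathbb S^{m-1}$ be the unit sphere of $\mathbb R^m$.

**(3.1) Lemma.** *Let $m\ge3$ and let $\mathcal M\subset Sym_m$ be a linear subspace with $\dim\mathcal M>m$. If $\mathcal M$ contains a non-zero positive semidefinite matrix, then it contains a non-zero positive semidefinite matrix of rank at most $m-2$.*

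*Proof.* Let $\Sigma$ be the unit sphere of $\mathcal M$ in any Euclidean norm. For $i=1,\dots,m$, put

$$F_i=\bigl\{v\in\mathbb S^{m-1}:\ Yv=0\ \text{ and }\ \lambda_i(Y)=0\ \text{ for some } Y\in\Sigma\bigr\}.$$

These sets have four properties.

- Each $F_i$ is closed, being the projection of a compact subset of $\mathbb S^{m-1}\times\Sigma$.
- Each $F_i$ is non-empty. Indeed, $\lambda_i(-P)\le 0\le\lambda_i(P)$ for a positive semidefinite $P\in\Sigma$, so $\lambda_i$ vanishes somewhere on the connected set $\Sigma$.
- The $F_i$ cover $\mathbb S^{m-1}$. Indeed, $\dim\mathcal M>m$, so for every $v$ the linear map $Y\mapsto Yv$ from $\mathcal M$ to $\mathbb R^m$ has a non-zero kernel.
- $F_m=F_1$, as we see by replacing $Y$ with $-Y$.

Since $m\ge3$, the connected set $\mathbb S^{m-1}$ is thus the union of two non-empty closed sets, $F_1$ and $F_2\cup\dots\cup F_{m-1}$. They must have a common point $v$. So there are $X,Y\in\Sigma$ and an index $1<i<m$ such that

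$$Xv=Yv=0,\qquad \lambda_1(X)=0,\qquad \lambda_i(Y)=0.$$

The matrix $X$ is positive semidefinite, and we are done if $\operatorname{rank}X\le m-2$. Otherwise $X$ is positive definite on $v^\perp$, and $\lambda_i(X)>0>\lambda_i(-X)$. Hence $Y\ne\pm X$, so $X$ and $Y$ are linearly independent. Put

$$Z=\tau X-Y,\qquad\text{where}\quad \tau=\max_{u\in v^\perp,\ \|u\|=1}\ \frac{u^tYu}{u^tXu}.$$

Then $Z$ is a non-zero element of $\mathcal M$. It annihilates $v$ and its quadratic form is non-negative on $v^\perp$, so it is positive semidefinite. A maximizing vector $u$ satisfies $u^tZu=0$, and therefore $Zu=0$. Thus $\operatorname{rank}Z\le m-2$. □

*Proof of Theorem 1.2.* Let $X$ have the least rank in $\mathcal K_n\cap\mathcal A$, and suppose that $\operatorname{rank}X>r$. Write $\mathcal A=X+\mathcal L$, where $\mathcal L$ is a linear subspace. By minimality $0\notin\mathcal A$, so $X\notin\mathcal L$, and the space $\mathbb RX+\mathcal L$ has codimension less than $\binom{r+2}{2}$.

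Put $m=\max\{\operatorname{rank}X,\ r+2\}$, so that $3\le m\le n$ and $m-2<\operatorname{rank}X$. Identify $Sym_m$ with the matrices in $Sym_n$ that vanish outside the upper left $m\times m$ block. After an orthogonal change of coordinates, $X\in Sym_m$. The space $\mathcal M=Sym_m\cap(\mathbb RX+\mathcal L)$ contains $X$, and

$$\dim\mathcal M>\binom{m+1}{2}-\binom{r+2}{2}\ge\binom{m+1}{2}-\binom m2=m.$$

By Lemma 3.1, $\mathcal M$ contains a non-zero positive semidefinite $Z$ with $\operatorname{rank}Z\le m-2<\operatorname{rank}X$.

Write $Z=sX+D$ with $s\in\mathbb R$ and $D\in\mathcal L$. If $s\le0$, then $D=Z+|s|X$ is non-zero and positive semidefinite. The ray $\{X+\alpha D:\alpha\ge0\}$ then lies in $\mathcal K_n\cap\mathcal A$, contrary to boundedness. If $s>0$, then $Z/s=X+D/s$ lies in $\mathcal K_n\cap\mathcal A$, contrary to the minimality of $\operatorname{rank}X$. □

*Remark.* The lemma fails for $m=2$, where there is no intermediate eigenvalue: take $\mathcal M=Sym_2$. This is where the hypothesis $r\ge1$ enters.

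## 4. Related Results from Matrix Theory

Boundedness was used only in the last paragraph of the proof. The rest of the argument gives a homogeneous statement, which is a dual form of Bohnenblust's theorem on joint positivity (see [Friedland and Loewy 1976]).

**(4.1) Theorem.** *Let $r\ge1$ and $n\ge r+2$, and let $\mathcal N\subset Sym_n$ be a linear subspace of codimension less than $\binom{r+2}{2}$. If $\mathcal N$ contains a non-zero positive semidefinite matrix, then it contains a non-zero positive semidefinite matrix of rank at most $r$.*

*Proof.* Take a non-zero $X\in\mathcal K_n\cap\mathcal N$ of least rank. If $\operatorname{rank}X>r$, the second paragraph of the proof of Theorem 1.2, with $\mathcal N$ in place of $\mathbb RX+\mathcal L$, produces one of smaller rank. □

The main theorem of [Friedland and Loewy 1976] on real symmetric matrices follows at once.

**(4.2) Theorem.** *For $2\le k\le n-1$, every linear subspace $\mathcal W\subset Sym_n$ of dimension at least $(k-1)(2n-k+2)/2$ has a non-zero element whose greatest eigenvalue has multiplicity at least $k$.*

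*Proof.* With $r=n-k$, the hypothesis reads $\operatorname{codim}\mathcal W\le\binom{r+2}{2}$. If the identity matrix $I$ lies in $\mathcal W$, we are done. Otherwise Theorem 4.1 applies to $\mathbb RI+\mathcal W$ and gives a non-zero positive semidefinite matrix $sI-A$ of rank at most $n-k$, with $A\in\mathcal W$. This matrix is non-zero and singular, so $A\ne0$. The greatest eigenvalue of $A$ is $s$, and its multiplicity is at least $k$. □

**Comparison with earlier proofs.** Several ingredients of Section 3 are borrowed. Restricting to a smaller block, and looking for two matrices with a common null vector, are both steps in [Barvinok 2001]. Moving along a line until the rank drops is the usual argument for Theorem 1.1. The idea of prescribing eigenvectors by a dimension count, and then playing an extreme eigenvalue against an intermediate one, should be credited to [Friedland and Loewy 1976].

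The Friedland–Loewy argument is the closest elementary one that we know; we describe it from memory. It assumes that the conclusion of Theorem 4.2 fails and shows that a frame of eigenvectors for the greatest eigenvalue determines the matrix up to scale. It then follows that matrix continuously while the frame is rotated towards a lower eigenvector, and reaches a contradiction. A further reduction is needed to pass from Theorem 4.2 to Theorem 1.2.

The present proof makes two simplifications.

1. The closed cover $F_1,\dots,F_m$ replaces both Invariance of Domain and the continuation argument. No map between vectors and matrices is constructed, so none has to be proved well defined, continuous or injective.
2. Lemma 3.1 performs every rank reduction, including those usually left to Theorem 1.1, and it needs no positive definite matrix in the subspace. Hence extreme points, faces, separation and normalization of the trace all disappear.

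We have not met this covering argument in the literature on the theorem, although we have not been able to consult Bohnenblust's unpublished manuscript or the full text of [Ai, Huang and Zhang 2008]. Unlike the latter paper, this note proves existence only and makes no claim about computation.
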